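\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
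\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Which integrators commute with dualization?]{Which integrators commute with dualization in the optimal control of mechanical systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For two families of variational integrators, it is known that the optimality conditions of a discretized optimal control problem are the same integrator applied to the Pontryagin system. Campos, Ober-Bl\"obaum and Tr\'elat asked whether all variational integrators have this commutation property. We show that they do not, and we determine the integrators that have it. We consider one-step methods for regular forced Lagrangian systems in all dimensions that depend smoothly on the system, are indifferent to affine changes of frame and shifts of momentum, ignore free particles at rest, and have a step size restriction compatible with sums, rescaling and dualization. Such a method commutes with dualization if and only if it is symplectic, treats independent subsystems independently whatever their scale, and discretizes forces in one canonical way. Our main result is a converse of the known commutation theorems. If a commuting method evaluates the running cost at no more than $s$ points per step, then it is exactly a generalized Galerkin variational integrator with at most $s$ nodes and real weights. Without this bound, it agrees with a Galerkin variational integrator to any prescribed order.
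\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
There are two standard routes from an optimal control problem to a finite system of equations. A direct method discretizes the problem and then writes the Karush--Kuhn--Tucker (KKT) conditions. An indirect method writes the Pontryagin system and then discretizes it. When one and the same integrator leads to the same equations along both routes, discretization and dualization are said to commute. The multipliers of the nonlinear program are then numerical costates, computed by the scheme that computes the state.

Most integrators lack this property. The discrete adjoint of a Runge--Kutta method is in general a different method, and additional order conditions appear \cite{Ha00,BoLa06}. The role of symplecticity in this phenomenon is explained in \cite{SS16}. For mechanical systems it is natural to use variational integrators \cite{MaWe01}. Commutation was proved for symplectic partitioned Runge--Kutta (spRK) methods by Ober-Bl\"obaum, Junge and Marsden \cite{ObJuMa10}, and for a second family, the symplectic Galerkin (sG) methods, by Campos, Ober-Bl\"obaum and Tr\'elat \cite{CaObTr15}. The latter paper ends by asking whether every variational integrator commutes with dualization.

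Since then, Tran, Southworth and Leok \cite[Theorem 3.3]{TrSoLe24} have shown that the scheme for the adjoint which reproduces the direct method is always the cotangent lift of the scheme for the state. Their theorem does not say when this lift is again the original integrator. Konopik et al.\ \cite{Ko25} discretize a regular Lagrangian for the state and the costate, and construct equivalent direct methods for a family of low order schemes. To our knowledge, no description of all commuting integrators has been available.

We give such a description for integrators on vector spaces that satisfy the hypotheses (H1)--(H4) of Section~\ref{sec:integrators}. These ask for smoothness, frame indifference, insensitivity to free particles and a compatible step size restriction. They prescribe no formula for the method. There are three results.
\begin{enumerate}
\item Commutation holds if and only if the integrator is symplectic, decoupled, and treats forces canonically (Theorem~\ref{thm:criterion}). A second order variational integrator that is not decoupled answers the question of \cite{CaObTr15} in the negative (Example~\ref{ex:counter}).
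\item A commuting integrator that evaluates the running cost at no more than $s$ points per step is a generalized Galerkin variational integrator with at most $s$ nodes (Theorem~\ref{thm:finite}). Equivalently, it is an spRK method whose stage velocities may be confined to a fixed subspace. The whole space gives the methods of \cite{ObJuMa10}, and the sG methods of \cite{CaObTr15} come from a hyperplane.
\item Every commuting integrator, including those that use derivatives of the cost or infinitely many of its values, agrees with a Galerkin variational integrator to any prescribed order (Theorem~\ref{thm:order}).
\end{enumerate}
In the last two statements the quadrature weights need not be positive.

The closest results in spirit are the characterizations of B-series and aromatic series by equivariance \cite{MMMV16,MuVe16}, where decoupling is also decisive, and Butcher's theorem that Runge--Kutta methods are dense among B-series \cite{Bu72}. These concern Taylor expansions. Theorem~\ref{thm:finite} is an identity at finite step size: the weights, the nodes and the trial space are reconstructed from the integrator. We borrow two devices. One is the difference quotient of two copies of a system, used by McLachlan and Stern \cite[Theorem 2.12]{McSt24} to prove closure under differentiation. The other is the treatment of forces by doubling the variables \cite{Ga13,MaSa18}.

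Section~\ref{sec:ocp} writes the adjoint system in Lagrangian form. Section~\ref{sec:discrete} defines integrators, commutation and the Galerkin class. The criterion is proved in Section~\ref{sec:criterion} and the two classification theorems in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} discusses their scope.

\section{Optimal control for mechanical systems}\label{sec:ocp}

\subsection{Lagrangian dynamics}
A \emph{system} consists of a smooth Lagrangian $L(t,q,v)$ and a smooth force $F(t,q,v)$ on $\R\times\R^n\times\R^n$, for some $n\ge1$. Its motions satisfy
\begin{equation}\label{eq:EL}
\dot q=v,\qquad p=L_v,\qquad \dot p=L_q+F ,
\end{equation}
where subscripts denote partial derivatives. The system is \emph{conservative} if $F=0$. Near a point where $L_{vv}$ is invertible, \eqref{eq:EL} takes the form $\dot q=f(t,q,p)$, $\dot p=g(t,q,p)$. We write $x=(q,p)$. The matrix $L_{vv}$ is allowed to be indefinite.

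\subsection{The adjoint system}
The costate $\Lambda=(\lambda,\psi)$ of a problem in Mayer form satisfies $\dot\Lambda=-\calH_x$, with $\calH=\lambda\cdot f+\psi\cdot g$. Together, the state and the costate form a conservative system with configuration $(q,\psi)$, velocity $(v,\eta)$ and Lagrangian
\begin{equation}\label{eq:dual}
L^*=(L_q+F)\cdot\psi+L_v\cdot\eta
\end{equation}
(compare \cite{Ko25}). Indeed, the momentum conjugate to $\psi$ is $p$. If we call $-\lambda$ the momentum conjugate to $q$, the Hamiltonian of $L^*$ is $-\lambda\cdot v+p\cdot\eta-L^*=-\calH$, and Hamilton's equations are the state and costate equations. The symplectic form is $d\Lambda\wedge dx$. The velocity Hessian of $L^*$ is invertible exactly when $L_{vv}$ is, and it is then indefinite.

Thus an integrator for Lagrangian systems can be applied to the adjoint system. It treats $(q,\psi)$ as positions and $(-\lambda,p)$ as momenta, which is the convention of \cite[Section 5]{CaObTr15}.

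\section{Discretization}\label{sec:discrete}

\subsection{Integrators}\label{sec:integrators}
A \emph{step} is a quadruple $I=(L,F,q_0,v_0)$ with $L_{vv}(0,q_0,v_0)$ invertible. It stands for the task of integrating \eqref{eq:EL} from $t=0$ to $t=1$. We use $x_0=(q_0,p_0)$ as local coordinates for the initial data. We need the following constructions.
\begin{itemize}
\item The step of length $h$ is $I|_h=\big(hL(ht,q,v/h),\,hF(ht,q,v/h),\,q_0,\,hv_0\big)$.
\item The \emph{sum} $I\oplus J$ places two systems side by side and adds their Lagrangians.
\item For $\kappa\ne0$, the \emph{multiple} $\kappa I$ is $(\kappa L,\kappa F,q_0,v_0)$.
\item A \emph{dual} $I^*$ is a conservative step with Lagrangian \eqref{eq:dual}, initial state $x_0$ and any initial costate $\Lambda_0$.
\item A \emph{free particle at rest} is a step $O=(\frac12v^TMv,0,0,0)$, with $M$ symmetric and invertible.
\end{itemize}

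An \emph{integrator} consists of a set of steps, called \emph{admissible}, and of a result $\Phi(I)=x_1=(q_1,p_1)$ for each of them. We write $D\Phi$ for $\partial x_1/\partial x_0$. Our hypotheses are these.
\begin{enumerate}
\item[(H1)] If a step depends smoothly on finitely many parameters, then it is admissible on an open set of parameters, and its result is smooth there.
\item[(H2)] A change of frame $q=Aq'+ta+a'$, with $A$ invertible, preserves admissibility, and $q_1=Aq_1'+a+a'$, $p_1'=A^Tp_1$. Adding $\beta\cdot v+\beta'$ to $L$, with constant $\beta,\beta'$, preserves admissibility and only replaces $p_1$ by $p_1+\beta$.
\item[(H3)] Free particles at rest are admissible, and $\Phi(I\oplus O)=(\Phi(I),0)$ for admissible $I$.
\item[(H4)] If $I$ and $J$ are admissible, so are $I\oplus J$, $\kappa I$ and $I|_h$ for $0<h\le1$. A dual $I^*$ is admissible if and only if $I$ is.
\end{enumerate}
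Hypothesis (H3) relates the schemes used in different dimensions. Hypothesis (H4) concerns only the step size restriction of an implicit method, and says nothing about the values of $\Phi$. We do not assume consistency.

\subsection{Discrete optimal control problem}
Given a step $I$ and a running cost $C(t,q,v)$, append a unit mass, initially at rest at the origin and driven by the force $C$. The final momentum that $\Phi$ assigns to this mass is the \emph{discrete cost} $C_d(I,C)$. The finitely many parameters that describe the control during a step can be appended as well, as unforced particles with zero initial velocity. In this way the integrator turns any optimal control problem into a nonlinear program in Mayer form, with constraints $x_{k+1}=\Phi(x_k)$.

The KKT equations of this program transport the multipliers backwards by $D\Phi^T$. Stationarity with respect to unconstrained control parameters says that their multipliers vanish at both ends of the step. The indirect method imposes the same end conditions and transports the costate by applying $\Phi$ to $L^*$. The following definition therefore expresses that the two methods agree.

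\begin{definition}\label{def:commute}
The integrator \emph{commutes} (with dualization) if, for every admissible $I$ and every $\Lambda_0$, the result $(x_1,\Lambda_1)$ of $I^*$ satisfies
\begin{equation}\label{eq:commute}
x_1=\Phi(I),\qquad \Lambda_0=D\Phi(I)^T\Lambda_1 .
\end{equation}
A commuting integrator \emph{has at most $s$ stages} if, for every admissible conservative step $I$, there is a set of at most $s$ points such that $C_d(I,C)$ depends only on the values of $C$ at these points.
\end{definition}

Problems with no control and a linear final cost already force \eqref{eq:commute}. In the second part of the definition, the points and the way their values are combined may depend on $I$ in any manner. Lemma~\ref{lem:quadrature} will show that $C_d(I,C)$ is defined for every smooth $C$.

\subsection{Galerkin variational integrators}\label{sec:galerkin}
We use the construction of \cite{MaWe01,Le05}, and record a trial function only through the values that enter the scheme. Fix weights $b_1,\dots,b_s\ne0$ and nodes $c=(c_1,\dots,c_s)\in\R^s$, not necessarily distinct. Let $\calA=\R^s$ with componentwise operations, and put $\av{a}=\sum_ib_ia_i$. A \emph{path} is a quadruple
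\[
\bZ=(Z_-,Z_+,Z,\dot Z)\in\R^2\times\calA^2
\]
of end values, micro-nodes and micro-velocities. For a linear space $V$ of paths, let $V_0=\{\bZ\in V: Z_\pm=0\}$. We call $(b,c,V)$ a \emph{Galerkin scheme} if
\begin{enumerate}
\item[(G1)] $V$ contains $\one=(1,1,1,0)$ and $\bt=(0,1,c,1)$;
\item[(G2)] $\av{\dot Z}=Z_+-Z_-$ for all $\bZ\in V$;
\item[(G3)] the bilinear form $\av{\dot Y\dot Z}$ is nondegenerate on $V_0$.
\end{enumerate}
The discrete Lagrange--d'Alembert principle asks for $\bQ\in V^n$ and $p_1$ such that $Q_-=q_0$ and
\begin{equation}\label{eq:galerkin}
\av{(L_q+F)Z+L_v\dot Z}=p_1Z_+-p_0Z_-\qquad\text{for all }\bZ\in V,
\end{equation}
where $L_q$, $L_v$ and $F$ are evaluated at $(c,Q,\dot Q)$. Then $q_1=Q_+$.

For the step $I|_h$, write $\bQ=q_0\one+h\bY$. The equations for $(\bY,p_1)$ are smooth at $h=0$, where they have the solution $(v_0\bt,p_0)$. Their Jacobian there is invertible, as one sees by testing successively with $\one$, $\bt$ and $V_0$. We declare $I$ admissible if this solution can be continued up to $h=1$ with the Jacobian and $D\Phi(I|_h)$ invertible throughout. This defines the \emph{Galerkin integrator} of the scheme.

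\begin{remark}\label{rem:rk}
By (G2) and (G3), the map $\bZ\mapsto\dot Z$ has kernel $\R\one$. Let $\calD\subset\R^s$ be its image. There is a matrix $(a_{ij})$ with $Z_i=Z_-+\sum_ja_{ij}\dot Z_j$ on $V$. Put $P_i=L_v$ and $\dot P_i=L_q+F$ at the $i$-th stage, and define $\bar a$ by $b_ia_{ij}+b_j\bar a_{ji}=b_ib_j$. Then $\dot Q\in\calD^n$, and \eqref{eq:galerkin} reads
\[
p_1=p_0+\sum_ib_i\dot P_i,\qquad
\sum_ib_id_i\Big(P_i-p_0-\sum_j\bar a_{ij}\dot P_j\Big)=0\quad\text{for all }d\in\calD .
\]
For $\calD=\R^s$ these are the spRK methods. The sG methods of \cite{CaObTr15} use polynomials of degree at most $s-1$, so that $\dim\calD=s-1$. A Runge--Kutta form of the latter is studied in \cite{Ob17}.
\end{remark}

The next statement extends the commutation theorems of \cite{ObJuMa10,CaObTr15}. It is the easy direction of our classification.

\begin{proposition}\label{prop:galerkin}
A Galerkin integrator with $s$ nodes satisfies (H1)--(H4), commutes, and has at most $s$ stages.
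\end{proposition}

\begin{proof}
The implicit function theorem and the compactness of $[0,1]$ give (H1), and (G1), (G2) give (H2). The equations of a sum split, and a multiple only rescales the momenta. This gives (H3), and (H4) apart from its last sentence.

Let $(\bQ,\bPsi)$ be the unknown path for $I^*$. The $\psi$-components of its equations are the equations of $I$. The $q$-components are
\begin{equation}\label{eq:adj}
\calB(\bX,\bPsi)=\lambda_0\cdot X_--\lambda_1\cdot X_+\qquad\text{for all }\bX\in V^n,
\end{equation}
where the bilinear form $\calB(\bX,\bPsi)$ is the derivative of $\av{L^*}$ with respect to $\bQ$ in the direction $\bX$. The linearized equations of $I$ are
\begin{equation}\label{eq:lin}
\calB(\delta\bQ,\bZ)=\delta p_1\cdot Z_+-\delta p_0\cdot Z_-\qquad\text{for all }\bZ\in V^n .
\end{equation}
The Jacobian for $I^*$ is block triangular, and its first diagonal block is the Jacobian for $I$. The second is invertible exactly when $\calB$ is nondegenerate on $\{X_+=0\}\times\{\Psi_-=0\}$, that is, when \eqref{eq:lin} has no nonzero solution with $\delta x_1=0$. If the first block is invertible, this means that $D\Phi(I)$ is invertible. Taking $\bX=\delta\bQ$ in \eqref{eq:adj} and $\bZ=\bPsi$ in \eqref{eq:lin} gives $\Lambda_1\cdot\delta x_1=\Lambda_0\cdot\delta x_0$. This is \eqref{eq:commute}, and it shows that $D\Phi(I^*)$ is invertible too. Applied to each $I|_h$, the argument completes (H4).

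Finally, testing the equation of the appended mass with $\one$ gives $C_d=\sum_ib_iC(c_i,Q_i,\dot Q_i)$.
\end{proof}

\section{A criterion for commutation}\label{sec:criterion}
Let $\Phi$ satisfy (H1)--(H4). Two rescalings will be used repeatedly.

The first deforms a conservative step $I$ into a free particle. By (H2) we may \emph{normalize} $I$, so that $q_0=v_0=0$ and $L$ and $L_v$ vanish at the origin. Let $I^\eps$ be the step with zero initial data and Lagrangian
\begin{equation}\label{eq:blowup}
L^\eps(t,q,v)=\eps^{-2}L(\eps^3t,\eps^4q,\eps v).
\end{equation}
This family is smooth in $\eps\in\R$, with $I^1=I$ and $I^0$ a free particle at rest. For $\eps>0$,
\begin{equation}\label{eq:short}
I|_{\eps^3}\ \text{ is the step }\ \eps^5I^\eps\ \text{ after the change of frame }\ q=\eps^4q' .
\end{equation}
Hence all sufficiently short conservative steps are admissible, and by (H4) so are short forced ones. If $I$ is admissible, so is $I^\eps$ for $0\le\eps\le1$.

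The second rescaling turns a parameter into a coordinate.

\begin{lemma}\label{lem:frozen}
Let $\tilde I$ be a conservative step with two additional scalar coordinates $\theta,r$, a Lagrangian of the form
\[
N(t,q,v,\theta,\dot\theta)+\dot\theta\dot r ,
\]
and initial data $q_0$, $v_0$, $\theta=\theta_0$, $\dot\theta=r=\dot r=0$. Suppose that $I=(N(\cdot,\theta_0,0),0,q_0,v_0)$ is admissible. Then $\tilde I$ is admissible, and its result has $(q,p)$-part $\Phi(I)$, $\theta=\theta_0$ and $p_r=0$. If $N$ does not depend on $\dot\theta$, its result has
\[
p_\theta=\mu_I[N_\theta(\cdot,\theta_0)],
\]
where $\mu_I$ is a linear form on $C^\infty(\R^{1+2n})$ that depends only on $I$.
\end{lemma}

\begin{proof}
Put $\theta=\theta_0+\eps\theta'$ and $r=r'/\eps$. The Lagrangian becomes $N(t,q,v,\theta_0+\eps\theta',\eps\dot\theta')+\dot\theta'\dot r'$. This family of steps is smooth at $\eps=0$, where it equals $I\oplus O$. It is therefore admissible for small $\eps$, and so is $\tilde I$. The result of $\tilde I$ does not depend on $\eps$, and it satisfies
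\[
\theta-\theta_0=\eps\theta',\qquad p_r=\eps p_{r'},\qquad \eps p_\theta=p_{\theta'} .
\]
Letting $\eps\to0$ and using (H3) proves the first assertions. Moreover, $p_\theta$ is the derivative of $p_{\theta'}$ at $\eps=0$.

If $N$ does not depend on $\dot\theta$, the rescaled Lagrangian is that of $I\oplus O$ plus $\eps\theta'G+\eps^2E_\eps$, with $G=N_\theta(\cdot,\theta_0)$ and $E_\eps$ smooth. Replace the factor $\eps^2$ by an independent parameter. By (H1) and the chain rule, the derivative does not depend on $E_\eps$. The perturbation $\theta'(\eps_1G_1+\eps_2G_2)$ shows in the same way that it is linear in $G$.
\end{proof}

\begin{theorem}[Commutation criterion]\label{thm:criterion}
An integrator satisfying (H1)--(H4) commutes if and only if the following hold on admissible steps:
\begin{enumerate}
\item[(i)] it is \emph{symplectic}: $D\Phi(I)$ is symplectic for conservative $I$;
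\item[(ii)] it is \emph{decoupled}: $\Phi(I\oplus J)=(\Phi(I),\Phi(J))$ and $\Phi(\kappa I)=(q_1,\kappa p_1)$ for conservative $I,J$, where $(q_1,p_1)=\Phi(I)$;
\item[(iii)] it treats forces \emph{canonically}: if $F\neq0$, then $\Phi(I)$ is the $x$-part of $\Phi(I^*)$.
\end{enumerate}
Moreover, an integrator defined on conservative steps only, and satisfying (H1)--(H4), (i) and (ii) there, has exactly one commuting extension to forced steps that satisfies (H1)--(H4).
\end{theorem}

\begin{proof}
Since $L^*$ is linear in $(\psi,\eta)$, multiplying it by $\kappa$ amounts to the change of frame $\psi\mapsto\kappa\psi$. Comparing the two descriptions of $\kappa J^*$, we obtain:
\begin{itemize}
\item[$(*)$] if multiplying $J^*$ by $\kappa$ only multiplies its final momenta by $\kappa$, then the map $(x_0,\Lambda_0)\mapsto(x_1,\Lambda_1)$ commutes with $\Lambda\mapsto\kappa\Lambda$.
\end{itemize}
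The same is true when $J^*$ is one summand of a sum and only its costate is scaled.

\emph{Conservative steps.} Assume (ii) and let $I$ be conservative. Following \cite{McSt24}, let $\delta_\eps I$ be the step with the initial positions and velocities of $I^*$ and the Lagrangian
\begin{equation}\label{eq:quotient}
\eps^{-1}\big(L(t,q+\eps\psi,v+\eps\eta)-L(t,q,v)\big).
\end{equation}
This is a smooth family with $\delta_0I=I^*$. For small $\eps\ne0$, in the coordinates $(q,q+\eps\psi)$, it is $(-\eps^{-1}I)\oplus(\eps^{-1}I')$, where $I'$ is $I$ with perturbed initial data. Let $\Phi(I')=(q_1',p_1')$. By (ii) and (H2), the result of $\delta_\eps I$ has positions $(q_1,(q_1'-q_1)/\eps)$ and momenta $((p_1'-p_1)/\eps,p_1')$. In the limit, the result of $I^*$ satisfies
\[
x_1=\Phi(I),\qquad(\psi_1,-\lambda_1)=D\Phi(I)\,(\psi_0,-\lambda_0).
\]
Now $\Lambda\cdot\delta x$ is the symplectic product of $(\psi,-\lambda)$ and $\delta x$. Hence, under (ii), commutation on conservative steps is equivalent to (i).

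\emph{Sufficiency.} Assume (i) and (ii), and let $I$ be forced. By $(*)$ and smoothness at $\Lambda_0=0$, the result of $I^*$ has the form $(\varphi(x_0),B(x_0)\Lambda_0)$. This map preserves $d\Lambda\wedge dx$, so $B^TD\varphi$ is the identity. By (iii) we have $\varphi=\Phi$, and \eqref{eq:commute} follows.

\emph{Necessity.} Assume that $\Phi$ commutes. Then (iii) holds, and it suffices to prove (ii). Let $I,J$ be admissible and conservative. The steps $(I\oplus\kappa J)^*$ and $(I\oplus J)^*$, with zero initial costate, differ by a scaling of the coordinate $\psi$ of $J$. Taking the $x$-parts of their results gives:
\begin{equation}\label{eq:relative}
\Phi(I\oplus\kappa J)\ \text{ is }\ \Phi(I\oplus J)\ \text{ with the momentum of $J$ multiplied by }\kappa .
\end{equation}
With $I$ omitted, this is the second half of (ii).

Now apply \eqref{eq:relative} to the pair $I^*,J^*$. By $(*)$, the linear map $\Lambda_0\mapsto\Lambda_1$ of $(I\oplus J)^*$ commutes with the scaling of the costate of $J$ alone. It is therefore block diagonal. By \eqref{eq:commute}, so is $D\Phi(I\oplus J)$. Thus the first part of $\Phi(I\oplus J)$ has zero derivative with respect to the initial data of $J$.

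To remove its dependence on the Lagrangian of $J$, normalize $J$. Let $\tilde J$ be the step of Lemma~\ref{lem:frozen} in which $N$ is the Lagrangian of $J^\theta$. It is admissible for $0\le\theta_0\le1$. By that lemma, the first parts of $\Phi(I\oplus\tilde J)$ and $\Phi(I\oplus J^{\theta_0})$ coincide. Since $\theta_0$ is an initial datum of $\tilde J$, they do not depend on $\theta_0$. At $\theta_0=0$ they equal $\Phi(I)$ by (H3). Taking $\theta_0=1$, and then exchanging $I$ and $J$, proves (ii).

\emph{Extension.} Hypothesis (H4) and condition (iii) dictate the extension. It is well defined because, by (H1) and the scaling of $\psi$, neither the admissibility of $I^*$ nor the $x$-part of its result depends on $\Lambda_0$. It satisfies (H1)--(H4) because dualization carries smooth families, the transformations in (H2), free particles, sums, multiples and shortened steps to objects of the same kind. It commutes by the sufficiency part.
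\end{proof}

\begin{remark}
For a variational integrator, (ii) holds as soon as the discrete Lagrangian of $\kappa_1L_1\oplus\kappa_2L_2$ is $\kappa_1(L_1)_d+\kappa_2(L_2)_d$. This can usually be read off from the construction. Of hypothesis (H2), the sufficiency part uses only the linear changes of coordinates.
\end{remark}

\begin{example}\label{ex:counter}
Guided by the aromatic terms of \cite{MuVe16}, modify the midpoint rule to
\[
L_d(q_0,q_1)=\Big[L+\tr(L_{vv}^{-1}L_{qq})\;L_q^TL_{vv}^{-1}L_q\Big]\Big(\tfrac12,\tfrac{q_0+q_1}2,q_1-q_0\Big).
\]
On a step of length $h$ the added term carries the factor $h^5$, so this is a second order variational integrator. On short steps it is smooth, frame indifferent and unaffected by free particles.

For $L=\frac12(v^2-q^2)$ it is the midpoint rule for $\frac12v^2-\frac12(1+2h^4)q^2$. For $L^*=v\eta-q\psi$ the trace is twice as large, and it is the midpoint rule for $v\eta-(1+4h^4)q\psi$. The direct and the indirect method thus integrate the state with different stiffnesses, however small $h$ is. Both systems are conservative, so no choice of discrete forces restores commutation.
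\end{example}

\section{Analysis of commuting integrators}\label{sec:analysis}
From now on $\Phi$ satisfies (H1)--(H4) and commutes. We first recover from $\Phi$ a quadrature rule, and then a trial space. Unless stated otherwise, steps are admissible and conservative, and duals have zero initial costate. We write $z=(q,v)$.

\subsection{The quadrature rule}
For smooth functions $G,K$ of $(t,z)$, let $I[G,K]$ be the step of Lemma~\ref{lem:frozen} with $N=L+\theta G+\dot\theta K$ and $\theta_0=0$. Then $\mu_I[G]$ is the final $p_\theta$ of $I[G,0]$. Consequently it is smooth in smooth families of $I$ and $G$, and it is invariant under the transformations in (H2), with $G$ transformed as a function.

\begin{lemma}\label{lem:quadrature}
The forms $\mu_I$ have the following properties.
\begin{enumerate}
\item[(a)] $\mu_{I\oplus J}[G]=\mu_I[G]$ if $G$ does not involve the variables of $J$.
\item[(b)] In Lemma~\ref{lem:frozen}, $\mu_{\tilde I}[G]=\mu_I[G(\cdot,\theta_0,0)]$ for every function $G(t,z,\theta,\dot\theta)$.
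\item[(c)] $C_d(I,G)=\mu_{I^*}[G]=\mu_I[G]$ for every function $G(t,z)$.
\item[(d)] $\mu_{\kappa I}=\mu_I$ and $\mu_{\kappa I\oplus J}=\mu_{I\oplus J}$.
\item[(e)] $\mu_{I\oplus I\oplus J}[G(t,z,z',w)]=\mu_{I\oplus J}[G(t,z,z,w)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $(I\oplus J)[G,0]=I[G,0]\oplus J$, and $\Phi$ is decoupled.

(b) Apply Lemma~\ref{lem:frozen} to $\tilde I[G,0]$, freezing the pair of coordinates already present in $\tilde I$.

(c) The step defining $C_d(I,G)$ has Lagrangian $L+\frac12\dot r^2$ and force $G$ on $r$. Let $\theta$ be the dual coordinate of $r$. The dual step is then $I^*[G,0]$, which is admissible. So the step itself is admissible, and \eqref{eq:commute} gives the first equality. Next, let $\alpha,\beta$ be the dual coordinates of $\theta,r$ in $I[G,0]$. The Lagrangian of $I[G,0]^*$ is
\[
L^*+\alpha G+\dot\alpha\dot r+\theta\,(G_q\cdot\psi+G_v\cdot\eta)+\dot\theta\dot\beta .
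\]
By \eqref{eq:commute}, the final momentum of $\alpha$ is $\mu_I[G]$. By Lemma~\ref{lem:frozen}, applied to the pair $(\theta,\beta)$, it is $\mu_{I^*}[G]$.

(d) By (c) we may pass to the duals. They differ by a scaling of a coordinate $\psi$, on which $G$ does not depend.

(e) By (d) and \eqref{eq:quotient}, the left side equals $\mu_{\delta_\eps I\oplus J}[G(t,z,z+\eps(\psi,\eta),w)]$ for every $\eps\neq0$. Letting $\eps\to0$ shows that it depends only on the function $G(t,z,z,w)$. Replace $G$ by this function and use (a).
\end{proof}

The next lemma is Noether's identity for a linear vector field that need not be a symmetry.

\begin{lemma}\label{lem:noether}
For every step $I$ and every $n\times n$ matrix $A$,
\begin{equation}\label{eq:noether}
\mu_I[L_q\cdot Aq+L_v\cdot Av]=p_1\cdot Aq_1-p_0\cdot Aq_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega=dq\wedge dp$ and $j=p\cdot Aq$. Let $X$ be the vector field with $\omega(X,\cdot)=dj$, and let $\varphi_\theta$ be its flow. By (H2), the one-step map of $N=L(t,e^{\theta A}q,e^{\theta A}v)$ is $\Phi_\theta=\varphi_{-\theta}\circ\Phi\circ\varphi_\theta$.

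Let $m(x_0,\theta)$ be the final $p_\theta$ of the step $\tilde I$ built from this $N$ in Lemma~\ref{lem:frozen}. Then $m(x_0,0)$ is the left side of \eqref{eq:noether}. The one-step map of $\tilde I$ is symplectic, so
\[
dq_1\wedge dp_1+d\theta\wedge dm=dq_0\wedge dp_0
\]
in the variables $(x_0,\theta)$. Contract this identity with $\partial_\theta$ at $\theta=0$, where $\partial_\theta\Phi_\theta=D\Phi\,X-X\circ\Phi$. Since $\Phi$ is symplectic, we obtain
\[
d_{x_0}m=d(j\circ\Phi)-dj .
\]
Hence the difference $\Delta(I,A)$ of the two sides of \eqref{eq:noether} has zero derivative with respect to the initial data. This holds for every step and every matrix.

Apply this conclusion to the Lagrangian $\theta L+\dot\theta\dot r$, with $\theta_0=\kappa$ near $1$, and to the matrix $A\oplus0$. By Lemma~\ref{lem:frozen}, decoupling and Lemma~\ref{lem:quadrature}(b),(d), the difference for this step is $\kappa\Delta(I,A)$. Its derivative in $\kappa$ vanishes, so $\Delta(I,A)=0$.
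\end{proof}

\subsection{The trial space}
We now assemble the quadrature rules of all steps into one, in the manner of the Gelfand--Naimark--Segal construction. Give each step $I$ its own block of variables $z_I=(q_I,v_I)$. Let $\calC$ be the algebra of smooth functions of $t$ and of finitely many blocks, and put
\[
\av{G(t,z_{I_1},\dots,z_{I_k})}=\mu_{I_1\oplus\dots\oplus I_k}[G].
\]
By (H2) and Lemma~\ref{lem:quadrature}(a),(e), this is a well defined linear form on $\calC$, and the list $I_1,\dots,I_k$ may contain repetitions. Define
\[
\calN=\{a\in\calC:\av{a\chi}=0\text{ for all }\chi\in\calC\},\qquad\calA=\calC/\calN .
\]
The set $\calN$ is an ideal. By Hadamard's lemma, smooth functions of finitely many elements of $\calA$ are well defined. Let $c\in\calA$ be the class of $t$. Paths, conditions (G1)--(G3) and equation \eqref{eq:galerkin} make sense for this algebra exactly as for $\R^s$.

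The \emph{path of a step} $I$ is $\bQ(I)=(q_0,q_1,q_I,v_I)\in(\R^2\times\calA^2)^n$. Let $V$ be the linear span of the components of all these paths.

The class of $G(t,z_I)$ is determined by the numbers $\mu_{I\oplus J}[G\chi]$, where $J$ is arbitrary and $\chi$ depends only on $t$ and the variables of $J$. Therefore (H2) and Lemma~\ref{lem:quadrature} give the following rules.
\begin{itemize}
\item A change of frame gives $\bQ=A\bQ'+a\bt+a'\one$.
\item Multiplying $L$ by $\kappa$, or adding $\beta\cdot v+\beta'$ to it, leaves the path unchanged.
\item The path of $I\oplus J$ is $(\bQ(I),\bQ(J))$.
\item The $q$-part of the path of $I[G,K]$ is $\bQ(I)$.
\end{itemize}

\begin{proposition}\label{prop:universal}
The space $V$ satisfies (G1)--(G3), and the path and the result of every step satisfy \eqref{eq:galerkin}. For all $G,K\in\calA$ there is a unique $\bY=\calR(G,K)\in V_0$ such that
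\begin{equation}\label{eq:ritz}
\av{\dot Y\dot Z}=-\av{GZ+K\dot Z}\qquad\text{for all }\bZ\in V_0 .
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{eq:noether} to $I\oplus J$, with the elementary matrix that places one coordinate of $J$ in one slot of $I$. This gives one component of \eqref{eq:galerkin} for $I$, tested with one component of $\bQ(J)$. Such test paths span $V$.

The path of a free particle at rest is zero, by the symmetry $q\mapsto-q$. Changes of frame turn it into $\one$ and $\bt$, which proves (G1). The step with $L=\frac12v^2+v$ and zero initial data has path zero and $p_0=p_1=1$. For this step, \eqref{eq:galerkin} is (G2).

By the rule for sums, $G$ and $K$ can be represented by functions of $(t,z_I)$ for a single step $I$. Let $\bX$ be the $r$-component of the path of $I[G,K]$. The $\theta$-component of \eqref{eq:galerkin} for this step gives $\av{GZ+(K+\dot X)\dot Z}=0$ for all $\bZ\in V_0$. By (G2),
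\begin{equation}\label{eq:ritzformula}
\bY=\bX-X_+\bt\in V_0
\end{equation}
solves \eqref{eq:ritz}. Finally, suppose that $\bZ\in V_0$ is orthogonal to $V_0$. Then \eqref{eq:ritz} gives $\av{GZ+K\dot Z}=0$ for all $G,K$, so $\bZ=0$ by the definition of $\calA$. This proves (G3) and uniqueness.
\end{proof}

\subsection{Integrators with finitely many stages}
It remains to identify $\calA$. A bound on the number of stages makes it finite dimensional.

\begin{theorem}[Classification]\label{thm:finite}
Let $\Phi$ satisfy (H1)--(H4), commute, and have at most $s$ stages. Then there is a Galerkin scheme with at most $s$ nodes, independent of the system and of its dimension, such that the result of every admissible step, forced or not, comes from a solution of \eqref{eq:galerkin}. Moreover, $\Phi$ coincides with the Galerkin integrator of this scheme on all steps that are admissible for both, and in particular on all sufficiently short steps.
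\end{theorem}

\begin{proof}
By linearity and Lemma~\ref{lem:quadrature}(c), each $\mu_I$ is a combination of at most $s$ point masses with nonzero weights. Choose a step $I_0$ for which their number is largest. After decreasing $s$, we may write $\mu_{I_0}=\sum_{i=1}^sb_i\delta_{w_i}$, with distinct points $w_i$ and $b_i\ne0$.

For any $J$, the measure $\mu_{I_0\oplus J}$ has at most $s$ atoms and projects onto $\mu_{I_0}$. Hence it has exactly one atom above each $w_i$, and this atom has weight $b_i$. When further summands are added, the $i$-th atom projects onto the $i$-th atom. Evaluation at these atoms therefore defines homomorphisms $e_i\colon\calC\to\R$, with $\av a=\sum_ib_ie_i(a)$.

Let $\chi_i$ be a function of $(t,z_{I_0})$ that equals $1$ at $w_i$ and $0$ at the other atoms. Then
\begin{equation}\label{eq:ev}
e_i(a)=\av{a\chi_i}/b_i .
\end{equation}
It follows that $(e_1,\dots,e_s)$ is onto $\R^s$ and has kernel $\calN$. Thus $\calA=\R^s$. By Proposition~\ref{prop:universal}, $(b,c,V)$ is a Galerkin scheme whose equations are satisfied by every conservative step.

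We check that $\Phi$ selects the solution used in Section~\ref{sec:galerkin}. By \eqref{eq:ev}, paths depend smoothly on parameters. For a normalized step and $h=\eps^3$, \eqref{eq:short} gives $\bQ(I|_h)/h=\eps\,\bQ(I^\eps)$. This tends to $0$ with $h$, and so does $p_1$. By local uniqueness, the two solutions agree for small $h$. If $I$ is admissible for both integrators, the set of $h\in(0,1]$ where they agree is closed by continuity and open by the implicit function theorem. So it contains $1$.

For a forced step $I$, apply these conclusions to $I^*$. The $\psi$-components of its equations are \eqref{eq:galerkin} for $I$, and both integrators satisfy \eqref{eq:commute}.
\end{proof}

Together with Proposition~\ref{prop:galerkin}, this characterizes Galerkin variational integrators without reference to a variational principle, a trial space or a tableau.

\subsection{General integrators}
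In general $\calA$ and $V$ may be infinite dimensional. However, only a finite part of them contributes to each order in $h$.

\begin{theorem}[Approximation to any order]\label{thm:order}
Let $\Phi$ satisfy (H1)--(H4) and commute. For every $m\ge1$ there is a Galerkin integrator $\Phi_m$ such that
\[
\Phi(I|_h)-\Phi_m(I|_h)=O(h^{m+1})\qquad\text{as }h\to0,
\]
for every step $I$, forced or not. Its nodes can be taken distinct in $(0,1)$, and its trial space can be taken to consist of polynomials.
\end{theorem}

\begin{proof}
Since both integrators will commute, it suffices to treat normalized conservative steps. Put $k=3m+1$.

\emph{A fixed point equation.} Write \eqref{eq:blowup} as $L^\eps=\frac12v^TMv+\eps W(\eps,t,q,v)$. The step $I^\eps$ has $q_0=p_0=0$. Testing with $V_0$, $\one-\bt$ and $\one$ shows that its equations \eqref{eq:galerkin} are equivalent to
\begin{equation}\label{eq:fixed}
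\bQ=\eps M^{-1}\calT(W_q,W_v),\qquad p_1=\eps\av{W_q},
\end{equation}
where $\calT(G,K)=\calR(G,K)+\av{(1-c)G-K}\,\bt$ acts on each component.

Equation \eqref{eq:fixed} has a unique formal solution $\sum_{j\ge1}\eps^j\bQ^{(j)}$. The Taylor coefficient of $\eps^l$ in $W$ is a polynomial of degree at most $l+3$ in $(t,q,v)$. For $j\le k$, the components of $\bQ^{(j)}$ are therefore obtained by applying $\calT$ to polynomials of degree at most $k+1$ in $c$ and the components of $Q^{(i)},\dot Q^{(i)}$, $i<j$.

Let $V^{(0)}$ be the span of $\one$ and $\bt$. Let $V^{(j+1)}$ be spanned by $V^{(j)}$ and all $\calR(G,K)$, where $G,K$ are polynomials of degree at most $k+1$ in the elements $Z,\dot Z$ with $\bZ\in V^{(j)}$. These spaces are finite dimensional and do not depend on $I$. The components of $\hat\bQ=\sum_{j\le k}\eps^j\bQ^{(j)}$ lie in $V^{(k)}$.

\emph{The formal solution describes $\Phi$.} Call $a(\eps)\in\calA$ a \emph{smooth curve} if it is the class of $G(\eps,t,z_{J(\eps)})$, with $G$ smooth and $J(\eps)$ a smooth family of steps, for $\eps$ near $0$. Then $\av{a(\eps)}$ is smooth. By the rule for sums, smooth functions of smooth curves are smooth curves. By \eqref{eq:ritzformula}, $\calR$ preserves smooth curves.

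For a smooth curve $a$, write $a=O(\eps^j)$ if $\av{a\chi}=O(\eps^j)$ for every smooth curve $\chi$. Such curves form an ideal. The operator $\calR$ preserves this ideal. Indeed, for $\bY=\calR(G,K)$ and $\bZ=\calR(\chi,\chi')$, equation \eqref{eq:ritz} gives
\[
\av{\chi Y+\chi'\dot Y}=-\av{\dot Y\dot Z}=\av{GZ+K\dot Z}.
\]
By Hadamard's lemma, the map $\bQ\mapsto\eps M^{-1}\calT(W_q,W_v)$ thus turns a difference $O(\eps^j)$ into a difference $O(\eps^{j+1})$. The path $\bQ(I^\eps)$ is a fixed point of this map. By Taylor's formula, $\hat\bQ$ is a fixed point up to $O(\eps^{k+1})$. Induction on $j$ gives $\bQ(I^\eps)-\hat\bQ=O(\eps^{k+1})$. Hence
\begin{equation}\label{eq:expansion}
\Phi(I^\eps)=(\hat Q_+,\hat p_1)+O(\eps^{k+1}),
\end{equation}
where $\hat p_1$ is $\eps\av{W_q}$ evaluated at $\hat\bQ$.

\emph{A finite scheme with the same moments.} By (G3), the space $V^{(k)}\cap V_0$ lies in a finite dimensional subspace of $V_0$ on which $\av{\dot Y\dot Z}$ is nondegenerate. To find one, add a vector not orthogonal to the radical, which lowers the dimension of the radical, and repeat. Let $\bZ^1,\dots,\bZ^d$ be a basis of this subspace.

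Choose points $(c_i,y_i,w_i)\in\R\times\R^d\times\R^d$ whose evaluations form a basis of the dual of the polynomials of degree at most $k+2$. A generic choice works, so the $c_i$ can be distinct and in $(0,1)$. There are weights $b_i$ such that
\begin{equation}\label{eq:moments}
\av{P(c,Z^1,\dots,Z^d,\dot Z^1,\dots,\dot Z^d)}=\sum_ib_iP(c_i,y_i,w_i)\qquad\text{whenever }\deg P\le k+2 .
\end{equation}
Discard the points of weight zero. Associate with $\bZ^l$ the finite path $(0,0,(y_i^l)_i,(w_i^l)_i)$. By Hermite interpolation it consists of the values and derivatives of a polynomial. By \eqref{eq:moments}, these paths span, together with $\one$ and $\bt$, the trial space of a Galerkin scheme. Let $\Phi_m$ be its integrator.

Insert $(\hat\bQ,\hat p_1)$ into \eqref{eq:galerkin} and test with $\one$, $\bt$ and the $\bZ^l$. The residual is $O(\eps^{k+1})$, and its Taylor coefficients up to order $k$ involve only the moments in \eqref{eq:moments}. So the associated finite path solves the equations of $\Phi_m$ up to $O(\eps^{k+1})$. Their Jacobian is invertible at $\eps=0$, and therefore \eqref{eq:expansion} also holds for $\Phi_m$.

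Finally, by \eqref{eq:short} and decoupling, the result of $I|_{\eps^3}$ is obtained from that of $I^\eps$, for both integrators, by multiplying $q_1$ by $\eps^4$ and $p_1$ by $\eps$. The two results differ by $O(\eps^{k+2})=O(h^{m+1})$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
A variational integrator need not commute with dualization. Under (H1)--(H4), the missing conditions are decoupling and the canonical treatment of forces. In the other direction, commutation forces an integrator to be variational and of Galerkin type. This holds exactly when the number of stages is bounded, and to every order in general. The schemes of Remark~\ref{rem:rk} thus complete the list begun in \cite{ObJuMa10,CaObTr15}.

The hypotheses exclude methods that rely on further structure, such as a Lie group, a prescribed splitting or a fitted frequency. It would be interesting to classify the commuting integrators in those settings. Our results also concern the optimality systems only. The convergence of discrete minimizers is a separate matter, for which \cite{Ha00,CaObTr15} use coercivity and positive weights. In Theorem~\ref{thm:finite} the weights are positive exactly when nonnegative running costs have nonnegative discrete costs. Theorem~\ref{thm:order} gives no control on their signs.

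\end{document}
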